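# Sharp Instability Bounds for Accelerated Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constant factors, the worst-case initialization stability and uniform stability of Nesterov's accelerated gradient method on convex, $\beta$-smooth, Lipschitz objectives. For $T$ steps of size $\eta\le1/\beta$, Attia and Koren (2021) placed the amplification of a small perturbation between $\exp(\Omega(\eta\beta T))$ and $O(3^T)$, and asked for the correct dependence on $\eta$. We show that it is
$$\Theta\!\left(\frac{(1+\theta)^{T/2}}{(1+\theta T)^{3/2}}\right),\qquad \theta=\sqrt{\frac{\eta\beta}{2-\eta\beta}},$$
which equals $\Theta(2^{T/2}T^{-3/2})$ for $\eta=1/\beta$. The bounds remain tight after the exponential phase ends. In particular, after $O(\log n/\sqrt{\eta\beta})$ steps, replacing one of $n$ examples can move the output as far, up to a constant, as replacing all of them.

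## 1 Introduction

A learning algorithm generalizes if no single training example has much influence on its output (Bousquet and Elisseeff, 2002). For gradient descent on smooth convex losses, this influence grows at most linearly with time (Hardt et al., 2016). For Nesterov's accelerated gradient method (NAG; Nesterov, 1983), it grows quadratically when the losses are quadratic (Chen et al., 2018).

Attia and Koren (2021) discovered that beyond quadratics the growth can be exponential. Their bounds leave its rate undetermined. At $\eta=1/\beta$ the base of the exponential lies between $3^{1/11}\approx1.1$ and $3$. For smaller steps even the order of the exponent is unknown, which they posed as an open problem. Their exponential lower bound also stops once the two runs are a constant distance apart. This paper closes all three gaps.

### 1.1 Our Results

For $0<\eta\le 1/\beta$, define
$$h=\eta\beta,\qquad \theta=\sqrt{\frac h{2-h}},\qquad \rho=\sqrt{1+\theta},\qquad \Lambda_T=\frac{\rho^T}{(1+\theta T)^{3/2}},\qquad \Psi(u)=\ln^2(1+\sqrt u).$$
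Consider convex, $\beta$-smooth, $G$-Lipschitz functions in any dimension $d\ge3$. We prove that the worst-case stability of $T$-step NAG is
$$\Theta\!\left(\frac G\beta\,\Psi\Big(\frac{\beta\epsilon}{G}\Lambda_T\Big)\right)\qquad\text{and}\qquad\Theta\!\left(\frac{G^2}\beta\,\Psi\Big(\frac{\min\{1,hT^2\}}{n}\Lambda_T\Big)\right).$$
The first expression is for a perturbation of size $\epsilon\le G/\beta$ in the initial point (Theorem 2). The second is for the replacement of one of $n$ examples (Theorem 5). The hidden constants depend on none of the parameters. Since $\Psi$ is linear near zero and grows like $\ln^2u$ at infinity, each formula describes exponential growth followed by quadratic growth.

| Quantity | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| Amplification of a small initial perturbation, $h=1$ | $\Omega(3^{T/11})$ | $O(3^T)$ | $\Theta(2^{T/2}T^{-3/2})$ |
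| Exponent per step, $h\to0$ | $\Omega(h)$ | $\ln 3$ | $\ln\rho\sim\sqrt{h/8}$ |
| Uniform stability, large $T$ | $\Omega(G^2/\beta+\eta G^2T^2/n)$ | $O(\eta G^2T^2)$ (trivial) | $\Theta(\eta G^2T^2)$ |

*Table 1: Comparison with Attia and Koren (2021).*

Reducing the step size therefore gives little protection. With $\eta=1/(\beta T)$, the convergence guarantee of NAG is only that of gradient descent, and the earlier lower bound shows no growth. Yet the worst-case amplification is $\exp((1+o(1))\sqrt{T/8})$.

Dimension matters as well. The amplification $\Lambda_T$ is attained in the plane, whereas on the line, where the earlier construction lives, the exponential rate is strictly smaller (Proposition 9).

### 1.2 Overview of Main Ideas and Techniques

**Where the rate comes from.** The difference of two runs obeys $x_{t+1}=A_ty_t$, where $A_t$ is constrained by co-coercivity of the gradient. An exact identity shows that a suitable norm of position and velocity grows by at most $\rho$ per step. With momentum parameter $1$, equality holds along a planar logarithmic spiral. The substitution $\xi_t=t^{3/2}x_t$ reduces the actual momentum schedule to this case, up to summable errors.

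**Getting past the Lipschitz bound.** The gradients along the spiral eventually exceed $G$. Before they do, we gradually slow the spiral down. A spiral with time scale $L$ can reach radius of order $\eta GL^2$, so letting $L$ grow linearly gives the optimal quadratic growth.

**Realizing the spiral by a convex function.** We add a third coordinate, a *clock*, along which both runs move together. Convexity along the clock must absorb the non-convexity caused by rotation, although the clock's slope can change by only $O(G)$ in total. To make this possible we stay strictly inside the co-coercivity constraint. The margin is large enough for interpolation but summable over the exponential phase, so it costs only a constant factor.

### 1.3 Discussion and Additional Related Work

Three ideas come from Attia and Koren (2021): sending the runs down a slope so that they meet new curvature at prescribed times, ending on a plateau, and creating the perturbation with an example whose gradient later vanishes. Quadratic certificates built from co-coercivity follow Lessard et al. (2016), and the factor $t^{-3/2}$ is familiar from the differential equation of Su et al. (2016). The reduction from smooth to non-smooth convex interpolation is that of Taylor et al. (2017).

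Rotating trajectories were used by Goujaud et al. (2023) to make the heavy ball method cycle. Pokutta and Stellato (2026) used spirals to find the exact convergence rate of NAG under strong convexity. Both works concern the convergence of one run, while we study the separation of two.

Regularized algorithms can combine stability with nearly accelerated rates (Attia and Koren, 2022; Zhang et al., 2023). Lei et al. (2026) bound a weaker, on-average notion of stability for stochastic momentum methods. To our knowledge, the bounds in Table 1 were the best available for NAG itself. We leave open the exact rate in dimension one, and whether the full formulas hold in dimension two.

## 2 Preliminaries

Let $|\cdot|$ be the Euclidean norm, and let $\mathcal F_d$ be the class of convex, $\beta$-smooth, $G$-Lipschitz functions on $\mathbb R^d$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive universal constants. A dot denotes a forward difference: $\dot y_t=y_{t+1}-y_t$. We identify $\mathbb R^2$ with $\mathbb C$, and use two standard facts.

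- *Co-coercivity* (Nesterov, 2004). If $f$ is convex and $\beta$-smooth and $g=\nabla f(y)-\nabla f(y')$, then $\langle g,y-y'\rangle\ge|g|^2/\beta$.
- *Moreau envelope* (Moreau, 1965). If $F$ is convex and $L$-Lipschitz, then $f(Y)=\min_U\{F(U)+\frac h2|Y-U|^2\}$ is convex, $h$-smooth and $L$-Lipschitz. Moreover, $\nabla f(U+\Gamma/h)=\Gamma$ whenever $\Gamma\in\partial F(U)$.

### 2.1 Nesterov Accelerated Gradient Method

Let $\gamma_0=0$ and $\gamma_t=\frac{t-1}{t+2}$ for $t\ge1$. The sequence started at $x_0$ and *driven by* $(e_t)$ is defined by $v_0=0$ and
$$y_t=x_t+\gamma_tv_t,\qquad v_{t+1}=\gamma_tv_t-e_t,\qquad x_{t+1}=x_t+v_{t+1}.\tag{1}$$
Thus $x_{t+1}=y_t-e_t$ and $\dot y_t=\gamma_{t+1}v_{t+1}-e_t$. NAG is the case $e_t=\eta\nabla f(y_t)$. For real sequences, induction gives
$$0\le m\le -e_k\le m'\ \text{ for all }k<t\quad\Longrightarrow\quad mt/4\le v_t\le m't.\tag{2}$$

Replacing $f$ by $f(\eta G\,\cdot)/(\eta G^2)$, **we assume in all proofs that $\eta=G=1$ and $\beta=h$.** Distances are then measured in units of $\eta G$, and losses in units of $\eta G^2$.

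### 2.2 Algorithmic Stability

The *initialization stability* $\delta^{\rm init}_T(f,x_0,\epsilon)$ is the supremum of $|x_T-\tilde x_T|$, where the two runs of NAG on $f$ start at $x_0$ and at any $\tilde x_0$ with $|x_0-\tilde x_0|\le\epsilon$.

For a loss $\ell$ and a sample $S=(z_1,\dots,z_n)$, let $x_T(S)$ be the output of NAG on $\frac1n\sum_i\ell(\cdot\,;z_i)$, started at the origin. The *uniform stability* $\delta_T^{\rm unif}(\ell,n)$ is the supremum of $|\ell(x_T(S);z)-\ell(x_T(S');z)|$ over all $z$ and all $S,S'$ that differ in one example.

### 2.3 The Growth Profile

We have $\frac1h=\frac12+\frac1{2\theta^2}$, $\theta^2\le h\le2\theta^2$, and $e^{\theta/3}\le\rho\le e^{\theta/2}$. Since $1+\theta(t+k)\le(1+\theta t)(1+\theta k)$,
$$e^{\theta k/4}\lesssim\Lambda_{t+k}/\Lambda_t\le e^{\theta k/2}\qquad(t,k\ge0).\tag{3}$$

**Lemma 1.** *For $0<\alpha\le1$, let $\tau_\alpha$ be the largest integer $t\le T$ with $\alpha\Lambda_t\le1$. For $\tau=\tau_\alpha$,*
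$$\Psi(\alpha\Lambda_T)\asymp\alpha\Lambda_\tau\,(1+\theta(T-\tau))^2\qquad\text{and}\qquad\alpha\Lambda_\tau\lesssim1.\tag{4}$$
*If $\tau_\alpha<T$, then also $\alpha\Lambda_{\tau_\alpha}\ge1/2$.*

*Proof.* If $\tau=T$, use $\Psi(u)\asymp u$ on $[0,1]$. Otherwise $\alpha\Lambda_{\tau+1}>1$, so $\alpha\Lambda_\tau\ge1/2$. In this case $u=\alpha\Lambda_T>1$, so $\Psi(u)\asymp(1+\ln u)^2$, and (3) gives $1+\ln u\asymp1+\theta(T-\tau)$. ∎

By (3), the relations (4) survive moving $\tau$ within $[0,T]$ by at most a constant multiple of $1/\theta$.

## 3 Initialization Stability of NAG

**Theorem 2.** *Let $d\ge3$, $0<\eta\le1/\beta$ and $0<\epsilon\le G/\beta$. For every $T\ge1$ and $x_0\in\mathbb R^d$,*
$$\sup_{f\in\mathcal F_d}\delta_T^{\rm init}(f,x_0,\epsilon)\asymp\frac G\beta\,\Psi\Big(\frac{\beta\epsilon}G\Lambda_T\Big).$$
*The upper bound holds in every dimension, and the lower bound uses a function that attains its minimum. Furthermore, there is a single such function with $\delta_t^{\rm init}(f,x_0,\epsilon)\gtrsim\min\{\epsilon\Lambda_t,G/\beta\}$ for all $t\ge0$.*

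The upper bound is proved in Appendix B. For the lower bounds we may translate $f$ and ignore extra coordinates, so we work in $\mathbb R\times\mathbb C$ with a convenient initial point.

**Construction.** For $0<\vartheta\le1$, let
$$\mu(\vartheta)=\frac\vartheta2\left(1+\mathrm i\sqrt{\frac{3-\vartheta}{1+\vartheta}}\right).$$
This is a Lipschitz function of $\vartheta$, and
$$\operatorname{Re}\mu=\frac\vartheta2,\qquad|\mu|^2=\frac{\vartheta^2}{1+\vartheta},\qquad|1-\mu|^2=\frac1{1+\vartheta},\qquad-\operatorname{Re}\frac1{\mu^2}=\frac{1-\vartheta^2}{2\vartheta^2}.\tag{5}$$
For $y\in\mathbb C$ and $\lambda\in[0,1]$, it follows that
$$g=y-\frac{y}{1-\lambda\mu(\vartheta)^2}\quad\Longrightarrow\quad\langle g,y\rangle\ge\Big(\frac12+\frac1{2\vartheta^2}\Big)|g|^2.\tag{6}$$
Indeed, if $g\neq0$, then $\langle g,y\rangle/|g|^2=\operatorname{Re}(y/g)=1-\lambda^{-1}\operatorname{Re}\mu^{-2}$.

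Fix a sufficiently small universal constant $\kappa\le2^{-11}$, and let $t_0=\lceil1/(\kappa\theta)\rceil$. The construction takes integers $\tau,T$ with $2t_0\le\tau\le T$, and a *seed*. A seed consists of a real number $x_0\ge0$ and pushes $b_t\ge0$, not all of these zero, with $b_t=0$ for $t\ge t_0/2$. The pushes are needed only in Section 4.

(i) *Speed of the spiral.* Set
$$r_t=\begin{cases}\kappa e^{\theta(t-\tau)/8},&t\le\tau,\\ \kappa(1+\theta(t-\tau)),&t\ge\tau,\end{cases}\qquad\theta_t=\frac\theta{1+r_t},\qquad\mu_t=\mu(\theta_t).$$

(ii) *Switching on and off.* Set
$$\lambda_t=\max\Big\{0,\min\Big\{1,\frac{\theta(t-t_0+1)}\kappa,\frac{\theta_T(T-t)}\kappa\Big\}\Big\},\qquad a_t=\frac1{1-\lambda_t\mu_t^2}.$$

(iii) *The spiral.* Let $(x_t,v_t,y_t)$ be the complex sequence started at $x_0$ and driven by $g_t-b_t$, where $g_t=(1-a_t)y_t$. Then $g_t=-\lambda_t\mu_t^2x_{t+1}$, which vanishes unless $t_0\le t<T$.

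(iv) *The clock.* Let $c_t=\frac14(1-r_{\bar t}/r_T)$, where $\bar t$ is the point of $[t_0-1,T]$ nearest to $t$. The clock is the real sequence started at $0$ and driven by $-c_t-b_t$. Write $p_t$ for its $y$-iterate and $V_t$ for its velocity.

**Analysis.** The definitions give
$$0\le\frac1{\theta_{t+1}}-\frac1{\theta_t}\le\kappa\quad(t\ge0),\qquad\qquad\frac1{\theta_t}\le3\kappa t\quad(t\ge t_0).\tag{7}$$
The function $t\mapsto r_t$ is increasing and convex, with $r_0\le r_T/2$. Hence $r_{T/2}\le\frac34r_T$, and
$$c_t\ge1/16\qquad(t\le T/2).\tag{8}$$

Write $\sigma=x_{t_0}>0$ for the initial radius of the spiral, and let $B=\theta_T^2|x_T|$. The first lemma describes how the spiral grows.

**Lemma 3.** *The spiral has the following properties.*

1. *$|x_t|\asymp\sigma\Lambda_t$ for $t_0\le t\le\tau$.*
2. *$\theta_t^3|x_t|$ is nondecreasing for $\tau\le t\le T$.*
3. *$|v_t|\lesssim\theta_t|x_t|$ for $t_0\le t\le T$.*
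4. *$|x_t|\ge|x_T|$ for $t\ge T$.*

The second lemma shows that one objective produces both the spiral and its negative.

**Lemma 4.** *There is a universal $c_*\in(0,\frac14]$ with the following property. If $B\le c_*$ and all $b_t\le c_*$, then some convex, $h$-smooth, $\frac12$-Lipschitz function $f$ on $\mathbb R\times\mathbb C$ attains its minimum and satisfies*
$$\nabla f(p_t,\pm y_t)=(-c_t,\pm g_t)\qquad\text{for all }t\ge0.$$
*Under the same assumptions, $|\dot y_t|\le\dot p_t$ for all $t$.*

Both lemmas are proved in Appendix A. Parts 1 and 2 of Lemma 3, with the definition of $\theta_T$, give
$$B\ge\theta_\tau^2|x_\tau|\asymp h\sigma\Lambda_\tau,\qquad\qquad|x_T|\asymp\frac Bh\,(1+\theta(T-\tau))^2.\tag{9}$$

*Proof of the lower bounds in Theorem 2.* Let $\alpha=h\epsilon\le1$. If $T<2t_0$, then $\Psi(\alpha\Lambda_T)/h\le\epsilon\Lambda_T\lesssim\epsilon$, and $f=0$ suffices.

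Otherwise let $\tau=\max\{\tau_\alpha,2t_0\}$, so that (4) holds. Use the seed $x_0=\sigma$ with no pushes. Then $B$ is proportional to $\sigma$, and we choose the largest $\sigma\le\epsilon/2$ for which $B\le c_*$. By (9) and (4),
$$B\gtrsim\min\{1,\alpha\Lambda_\tau\}\asymp\alpha\Lambda_\tau.$$
Take $f$ from Lemma 4. By induction, the runs of NAG started at $(0,\pm\sigma)$ query the points $(p_t,\pm y_t)$, and their distance at time $t$ is $2|x_t|$. Now (9) and (4) give $|x_T|\gtrsim\Psi(\alpha\Lambda_T)/h$.

For the last assertion, apply this construction with $T=\tau$ equal to the larger of $2t_0$ and the last $t$ with $\alpha\Lambda_t\le1$. Then $\alpha\Lambda_T\asymp1$ and $B\asymp\sigma/\epsilon$, so the chosen $\sigma$ satisfies $\sigma\asymp\epsilon$. For $t\le t_0$ we have $x_t=\sigma\asymp\epsilon\Lambda_t$. Lemma 3 gives $|x_t|\asymp\epsilon\Lambda_t$ for $t_0\le t\le T$, and $|x_t|\ge|x_T|\asymp1/h$ afterwards. ∎

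## 4 Uniform Stability of NAG

**Theorem 5.** *Let $d\ge3$, $0<\eta\le1/\beta$, $n\ge2$ and $T\ge1$. Then*
$$\sup_\ell\ \delta_T^{\rm unif}(\ell,n)\asymp\frac{G^2}\beta\,\Psi\Big(\frac{\min\{1,\eta\beta T^2\}}n\Lambda_T\Big),$$
*where the supremum is over losses with $\ell(\cdot\,;z)\in\mathcal F_d$ for all $z$. The upper bound holds in every dimension.*

By (3), the right-hand side is $\asymp\eta G^2T^2$ once $T\ge C\ln n/\sqrt{\eta\beta}$, for a universal $C$. The upper bound is again in Appendix B. For the lower bound, the replaced example must act for about $1/\theta$ steps.

**Construction.** Write $\hat h,\hat\theta,\hat\Lambda_t$ for the quantities in the theorem. We apply Section 3 with $h=\frac{n-1}n\hat h$, and unhatted symbols refer to this value. Note that $(1-\frac1n)\hat\theta\le\theta\le\hat\theta$.

If $T<2t_0$, the claimed lower bound is $\lesssim T^2/n$. By (2), it is attained by replacing one example in a sample of zero losses with a linear loss of slope $1$.

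So assume $T\ge2t_0$, which implies $\hat hT^2\ge1$. Let $\tau=\max\{\tau_{1/n},2t_0\}$, with $\tau_{1/n}$ computed from $\hat\Lambda$. Since $\hat\Lambda_\tau\lesssim n$, (3) gives $\hat\theta\tau\lesssim\ln n$. Therefore
$$\Lambda_\tau\ge e^{-\hat\theta\tau/(2n)}\hat\Lambda_\tau\gtrsim\hat\Lambda_\tau.\tag{10}$$

Let $H$ be a function with $H'(u)=\min\{1,\max\{0,\theta^2u\}\}$. For $0<\zeta\le c_*$, define a seed by $x_0=0$ and, recursively for $t<t_0/2$,
$$b_t=\frac\zeta nH'\big(3\theta^{-2}-p_t-\operatorname{Re}y_t\big).\tag{11}$$
The resulting $B$ is continuous in $\zeta$ and tends to $0$ with $\zeta$. Take $\zeta=c_*$ if this gives $B\le c_*$, and otherwise take $\zeta$ with $B=c_*$.

Let $f$ be given by Lemma 4. We use five examples. Three have losses
$$\ell((p,y);0)=\frac n{n-1}f(p,y),\qquad\ell((p,y);\pm)=\zeta H\big(3\theta^{-2}-p\mp\operatorname{Re}y\big),$$
and two test examples have losses $\operatorname{Re}y$ and $\operatorname{Im}y$. All five losses are convex, $\hat h$-smooth and $1$-Lipschitz. The samples are $S^\pm=(\pm,0,\dots,0)$.

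**Analysis.**

**Lemma 6.** *NAG on $S^\pm$ queries the points $(p_t,\pm y_t)$ for all $t$. Moreover, $\sigma\ge\zeta/(8n\theta^2)$.*

*Proof.* At $t=\lceil t_0/2\rceil\ge20/\theta$ we have $y_t\ge0$, while (2) and (8) give $p_t\ge t^2/128\ge3\theta^{-2}$. By Lemma 4, $p_t+\operatorname{Re}y_t$ is nondecreasing. Hence (11) also holds for $t\ge t_0/2$, with both sides zero. The gradient of the empirical risk of $S^\pm$ at $(p_t,\pm y_t)$ is therefore $(-c_t-b_t,\pm(g_t-b_t))$ for every $t$. The first claim follows by induction.

Before time $t_0$, the sum of the clock and the spiral is driven by $-c_t-2b_t\in[-1,0]$. So (2) gives $p_t+y_t\le2t^2$, and thus $b_t=\zeta/n$ for all $t\le1/\theta$. Using (2) again,
$$\sigma\ge\sum_{k=1}^{\lfloor1/\theta\rfloor+1}\frac{\zeta k}{4n}\ge\frac\zeta{8n\theta^2}.\qquad∎$$

*Proof of the lower bound in Theorem 5.* Either $B=c_*$ or $\zeta=c_*$. In both cases, Lemma 6, (9) and (10) give $B\gtrsim\min\{1,\hat\Lambda_\tau/n\}\asymp\hat\Lambda_\tau/n$. By (9) and (4), $|x_T|\gtrsim\Psi(\hat\Lambda_T/n)/\hat h$. The two outputs differ by $(0,2x_T)$, so one of the test losses differs by at least $\sqrt2\,|x_T|$. ∎

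## A Proofs for Section 3

The constant $\kappa$ is chosen first and $c_*$ second. In this appendix, constants in $O(\cdot)$ depend on neither. Constants in $\lesssim$ and $\asymp$ may depend on $\kappa$, but not on $c_*$.

### A.1 Two Technical Claims

Equip pairs of vectors with the norm
$$\|(x,v)\|^2=|x|^2+\frac{1+\theta}{\theta^2}|v|^2.$$
Note that $|v|\le\theta\|(x,v)\|$, that $|x|+|v|\le\sqrt2\|(x,v)\|$, and that $\|(e,e)\|\le\sqrt3|e|/\theta$.

Call a linear map $A$ *admissible* if $g=y-Ay$ satisfies $\langle g,y\rangle\ge|g|^2/h$ for all $y$. Such a map has norm at most $1$. Let
$$M_A(x,v)=\big(A(x+v),\ A(x+v)-x\big).$$
A step $x_{t+1}=Ay_t$ of (1) then reads $(x_{t+1},v_{t+1})=M_A(x_t,\gamma_tv_t)$.

**Claim 7.** *If $A$ is admissible, then $\|M_A\|\le\rho$.*

*Proof.* For all vectors $x,v,g$,
$$\rho^2\|(x,v)\|^2-\|(x+v-g,\,v-g)\|^2=\frac{|g+\theta v-\theta^2x|^2}{\theta^3}+\frac{2(1+\theta)}\theta\Big(\langle g,x+v\rangle-\frac{|g|^2}h\Big).\tag{12}$$
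To verify this, use $1/h=(1+\theta^2)/(2\theta^2)$ and put $K=(1+\theta+\theta^2)/\theta^2$. Both sides expand to
$$\theta|x|^2+\theta^{-1}|v|^2-2\langle x,v\rangle+2\langle x,g\rangle+2K\langle v,g\rangle-K|g|^2.$$
For $g=(I-A)(x+v)$, the right-hand side of (12) is nonnegative. ∎

**Claim 8.** *Let $\xi_t=t^{3/2}x_t$ and $Z_t=(\xi_t,\xi_t-\xi_{t-1})$, where $x_{t-1}=x_t-v_t$. For $t\ge2$,*
$$\|t^{-3/2}Z_t-(x_t,v_t)\|\le\frac3{\theta t}\|(x_t,v_t)\|.$$
*If also $x_{t+1}=Ay_t$ with $A$ admissible, then $\|Z_{t+1}-M_AZ_t\|=O(\theta^{-1}t^{-2})\|Z_t\|$.*

*Proof.* The first difference equals $\big(0,(1-(1-1/t)^{3/2})x_{t-1}\big)$, and $1-(1-1/t)^{3/2}\le\frac3{2t}$. For the second,
$$\xi_{t+1}=A\Big[(1+\gamma_t)\Big(\frac{t+1}t\Big)^{3/2}\xi_t-\gamma_t\Big(\frac{t+1}{t-1}\Big)^{3/2}\xi_{t-1}\Big].$$
Since $\gamma_t=1-3/t+O(t^{-2})$, the two coefficients are $2+O(t^{-2})$ and $1+O(t^{-2})$. Hence $Z_{t+1}-M_AZ_t=(e,e)$ with $|e|=O(t^{-2})\|Z_t\|$. ∎

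### A.2 Proof of Lemma 3

**The phase $t_0\le t\le\tau$.** Let $\mu=\mu(\theta)$, $a=1/(1-\mu^2)$ and $\omega=(1-\mu)/(1+\mu)$. By (6), multiplication by $a$ or by any $a_t$ is admissible. The vectors $(1,\pm\mu)$ are eigenvectors of $M_a$ with eigenvalues $1/(1\mp\mu)$. Hence
$$M_a^k(1,0)=\tfrac12(1-\mu)^{-k}\big(1+\omega^k,\ \mu(1-\omega^k)\big),\qquad|1-\mu|^{-1}=\rho.$$
We have $|\omega|\le1/\rho\le e^{-\theta/3}$ and $|1-\omega|\le2\theta$. Separating the cases $\theta k\le\frac12$ and $\theta k>\frac12$ gives
$$|1+\omega^k|\ge\max\{2-2\theta k,\ 1-e^{-\theta k/3}\}\ge1/7\qquad(k\ge0).\tag{13}$$

We compare the spiral with this model. Since $|a_t-a|\le4|\lambda_t\mu_t^2-\mu^2|=O(\theta^2(1-\lambda_t+r_t))$, Claim 8 gives
$$\|Z_{t+1}-M_aZ_t\|\le\chi_t\|Z_t\|,\qquad\chi_t=O\Big(\theta(1-\lambda_t)+\theta r_t+\frac1{\theta t^2}\Big).$$
If $t_0\le t<\tau$ and $\lambda_t<1$, then either $1\le t-t_0+1<\kappa/\theta$, or $T-t<\kappa/\theta_T\le2\kappa/\theta+T-\tau$. There are at most $3\kappa/\theta$ such $t$. Also $\sum_{t<\tau}\theta r_t\le8\kappa$ and $\sum_{t\ge t_0}1/(\theta t^2)\le2\kappa$. Thus $\sum_{t_0\le t<\tau}\chi_t=O(\kappa)$.

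The velocities $v_t$ are nonnegative up to time $t_0$ and nonincreasing on $[t_0/2,t_0]$. So $0\le v_{t_0}\le2\sigma/t_0$, and $Z_{t_0}=t_0^{3/2}\sigma\,((1,0)+O(\kappa))$, with the error measured in $\|\cdot\|$.

Let $t=t_0+k\le\tau$. By Claim 7, $\|Z_t\|\le e^{O(\kappa)}\rho^k\|Z_{t_0}\|$. Summing the propagated errors then gives $\|Z_t-M_a^kZ_{t_0}\|=O(\kappa)\rho^k\|Z_{t_0}\|$. Converting back with Claim 8, we obtain
$$(x_t,v_t)=\frac\sigma2\Big(\frac{t_0}t\Big)^{3/2}(1-\mu)^{-k}\Big(1+\omega^k+O(\kappa),\ \ \mu(1-\omega^k)+O(\kappa\theta)\Big).\tag{14}$$
Here $\rho^k(t_0/t)^{3/2}\asymp\Lambda_t$ and $\theta_t\asymp\theta$. For small $\kappa$, (13) and (14) prove part 1, and part 3 for $t\le\tau$.

**The phase $\tau\le t\le T$.** Let $\nu_t=v_t/x_t$. At $t=\tau$ we have $k\ge t_0$, so $|\omega|^k\le e^{-1/(3\kappa)}=O(\kappa)$. Hence (14) gives $|\nu_\tau-\mu_\tau|=O(\kappa\theta_\tau)$.

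Put $E_t=\sum_{\tau\le j<t}(1-\lambda_j)\theta_j^2$. Only indices with $1\le T-j<\kappa/\theta_T$ contribute, and for them (7) gives $\theta_j\le2\theta_T$. So $E_t\le4\kappa\theta_T\le\theta_t/16$. We show by induction that $x_t\ne0$ and
$$|\nu_t-\mu_t|\le\theta_t/16+E_t\le\theta_t/8.\tag{15}$$

This holds at $t=\tau$. Suppose it holds at some $t<T$. Then $\operatorname{Re}\nu_t>0$, so $|1+\gamma_t\nu_t|\ge1$ and $x_{t+1}=a_t(1+\gamma_t\nu_t)x_t\ne0$. From $\nu_{t+1}=1-x_t/x_{t+1}$ we get
$$\nu_{t+1}-\mu_t=\frac{(1-\mu_t)(\gamma_t\nu_t-\mu_t)-(1-\lambda_t)\mu_t^2}{1+\gamma_t\nu_t}.$$
By (5), $|1-\mu_t|\le1-\theta_t/4$. By (7), each of $(1-\gamma_t)|\nu_t|$, $|\mu_{t+1}-\mu_t|$ and $\theta_t-\theta_{t+1}$ is $O(\kappa\theta_t^2)$. Therefore, for small $\kappa$,
$$|\nu_{t+1}-\mu_{t+1}|\le\frac{\theta_t}{16}-\frac{\theta_t^2}{64}+O(\kappa\theta_t^2)+E_{t+1}\le\frac{\theta_{t+1}}{16}+E_{t+1}.$$
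This proves (15), and with it the rest of part 3.

Part 2 follows from (15) and (7), since
$$\frac{|x_t|}{|x_{t+1}|}=|1-\nu_{t+1}|\le1-\frac{\theta_{t+1}}8\le(1-\kappa\theta_{t+1})^3\le\Big(\frac{\theta_{t+1}}{\theta_t}\Big)^3.$$
For $t\ge T$ the driving term vanishes, so $x_t=x_T(1+m_t\nu_T)$ for some real $m_t\ge0$. As $\operatorname{Re}\nu_T>0$, part 4 follows. ∎

### A.3 Proof of Lemma 4

Define
$$u_t=y_t-\frac{g_t}h,\qquad q_t=p_t+\frac{c_t}h,\qquad w_t=c_t-c_{t+1},\qquad s_t=\frac1{2\theta_t^2}-\frac1{2\theta^2}=\frac{r_t(2+r_t)}{2\theta^2}.$$
Let $J=\{t_0-1,\dots,T-1\}$. Then $w_t=\dot r_t/(4r_T)$ on $J$, and $w_t=\dot g_t=0$ outside $J$. By (6), $s_t$ is a margin in the co-coercivity inequality:
$$\langle g_t,u_t\rangle\ge s_t|g_t|^2.\tag{16}$$

**Step 1: the clock dominates the spiral.** We show that, for small $c_*$,
$$|\dot g_t|\le w_t\ \ (t\ge0),\qquad\quad4|\dot u_t|\le s_tw_t\ \ (t\in J),\qquad\quad5|\dot u_t|\le\dot q_t\ \ (t\ge0).\tag{17}$$

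Let $\phi_t=\min\{1,e^{\theta(t-\tau)/8}\}$. For $t\in J$, the definitions give $w_t\asymp\theta_T\phi_t$ and $s_t\asymp\phi_t/\theta_t^2$. Lemma 3 and (3) give
$$\theta_t^3|x_t|\lesssim B\theta_T\phi_t^2\qquad(t_0\le t\le T).$$
Consecutive values of $\theta_t$ are comparable, and so are those of $\phi_t$. For $t\in J$ we have $|\dot\lambda_t|\le2\theta_t/\kappa$ and $|\mu_{t+1}^2-\mu_t^2|\lesssim\theta_t^3$, as well as
$$\dot g_t=-\lambda_{t+1}\mu_{t+1}^2v_{t+2}-(\lambda_{t+1}\mu_{t+1}^2-\lambda_t\mu_t^2)x_{t+1},\qquad\dot u_t=\gamma_{t+1}v_{t+1}-g_t-\dot g_t/h.$$
The term containing $v_{t+2}$ vanishes when $t=T-1$. Part 3 of Lemma 3 and $h\ge\theta_t^2$ now yield, for $t\in J$,
$$|\dot g_t|\lesssim B\theta_T\phi_t^2\lesssim Bw_t,\qquad\quad|\dot u_t|\lesssim\frac{B\theta_T\phi_t^2}{\theta_t^2}\asymp Bs_tw_t.$$
This proves the first two inequalities in (17).

By (7), the last bound also gives $|\dot u_t|\lesssim c_*(t+1)$ on $J$. The same holds for $t<t_0-1$ by (2), because there $\dot u_t=\gamma_{t+1}v_{t+1}+b_t$.

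For the clock, let $m=\lfloor T/2\rfloor+1$. By (2) and (8), $V_t\ge t/64$ for $t\le m$. For $m\le t\le T$,
$$V_t\ge V_m\prod_{j=m}^{t-1}\gamma_j=V_m\frac{(m-1)m(m+1)}{(t-1)t(t+1)}\ge\frac{V_m}8.$$
Thus $V_t\ge2^{-10}t$ for all $t\le T$, and $\dot p_t\ge\gamma_{t+1}V_{t+1}+c_t\ge2^{-12}(t+1)$ for $t<T$. On $J$ we have $w_t\le\theta/4$, so $w_t/h\le1/(4\theta)\le\kappa(t+1)/4$. Hence
$$\dot q_t=\dot p_t-w_t/h\ge2^{-13}(t+1)\qquad(t<T),$$
which proves the third inequality for $t<T$.

For $t\ge T$, the pair $(\dot q_t,\dot u_t)$ is a positive multiple of $(V_T,v_T)$, and $|v_T|\lesssim B/\theta_T\lesssim c_*T\lesssim c_*V_T$. This completes the proof of (17).

In particular, $|g_t|\le\sum_kw_k\le\frac14$, and $|\dot y_t|\le|\dot u_t|+|\dot g_t|/h\le\dot q_t+w_t/h=\dot p_t$.

**Step 2: interpolation along one run.** Let $U_t^\pm=(q_t,\pm u_t)$ and $\Gamma_t^\pm=(-c_t,\pm g_t)$. Define real numbers $F_t$ by $F_0=0$ and $\dot F_t=\frac12\langle\Gamma_t^++\Gamma_{t+1}^+,\dot U_t^+\rangle$. Put
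$$D_{ij}=F_j-F_i-\langle\Gamma_i^+,U_j^+-U_i^+\rangle.$$

Regard $t$ as the edge joining times $t$ and $t+1$, and let $I_{ij}$ be the set of edges between times $i$ and $j$. Let $P(i,t)$ be the set of edges from time $i$ through edge $t$. Explicitly, it is $\{i,\dots,t\}$ if $t\ge i$, and $\{t,\dots,i-1\}$ if $t<i$. Write $W(i,t)=\sum_{k\in P(i,t)}w_k$.

For either order of $i$ and $j$, telescoping gives
$$D_{ij}=\sum_{t\in I_{ij}}\Big\langle\tfrac12\dot\Gamma_t^++\sum_{k\in P(i,t)\setminus\{t\}}\dot\Gamma_k^+,\ \dot U_t^+\Big\rangle.$$
By (17), $\langle\dot\Gamma_k^+,\dot U_t^+\rangle=w_k\dot q_t+\langle\dot g_k,\dot u_t\rangle\ge4w_k|\dot u_t|$ for all $k,t$. Therefore
$$D_{ij}\ge2\sum_{t\in I_{ij}}W(i,t)|\dot u_t|\ge0.\tag{18}$$

**Step 3: interpolation between the runs.** We claim that
$$D_{ij}+2\langle g_i,u_j\rangle\ge0\qquad\text{for all }i,j.\tag{19}$$
We may assume $g_i\ne0$, so that $t_0\le i<T$. Call an edge $t\in I_{ij}$ *near* if $W(i,t)<|g_i|$, and *far* otherwise. Since $W(i,t)$ is nondecreasing as $t$ moves away from $i$, the near edges, if there are any, form a set $P=P(i,t^*)$.

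Because $g_{t_0-1}=g_T=0$, (17) gives
$$|g_i|\le\sum_{k<i}w_k\le\frac{r_i}{4r_T}\qquad\text{and}\qquad|g_i|\le\sum_{k\ge i}w_k.$$
As $W(i,t^*)<|g_i|$, these bounds force $P\subseteq J$. They also force $r_k\le2r_i$ for $k\in P$. This is clear for $k<i$, and for $k\ge i$ it follows from $(r_k-r_i)/(4r_T)\le W(i,t^*)<r_i/(4r_T)$. Hence $s_k\le4s_i$ on $P$, and (17) gives
$$\sum_{t\text{ near}}|\dot u_t|\le s_iW(i,t^*)\le s_i|g_i|.$$
Combining this with (16),
$$\langle g_i,u_j\rangle\ge s_i|g_i|^2-|g_i|\sum_{t\in I_{ij}}|\dot u_t|\ge-|g_i|\sum_{t\text{ far}}|\dot u_t|\ge-\sum_{t\in I_{ij}}W(i,t)|\dot u_t|.$$
Together with (18), this proves (19).

**Step 4: the function.** Let $L_i^\pm(U)=F_i+\langle\Gamma_i^\pm,U-U_i^\pm\rangle$ and $F=\sup_{i,\pm}L_i^\pm$. Then
$$F_j-L_i^\pm(U_j^\pm)=D_{ij}\ge0,\qquad\quad F_j-L_i^\mp(U_j^\pm)=D_{ij}+2\langle g_i,u_j\rangle\ge0.$$
So $F(U_j^\pm)=F_j$ and $\Gamma_j^\pm\in\partial F(U_j^\pm)$. All slopes have norm at most $\frac12$, so $F$ is finite, convex and $\frac12$-Lipschitz.

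Let $f$ be the Moreau envelope of $F$. It has the required gradients, because $U_t^\pm+\Gamma_t^\pm/h=(p_t,\pm y_t)$. It attains its minimum, because $\Gamma_T^\pm=0$. ∎

## B Stability Upper Bounds

Consider steps $x_{t+1}=A_ty_t$ with admissible $A_t$, started from an arbitrary state at time $k$. We first show that
$$\|(x_t,v_t)\|\lesssim\frac{\Lambda_t}{\Lambda_k}\|(x_k,v_k)\|\qquad(t\ge k).\tag{20}$$
Let $t_1=\lceil6/\theta\rceil$. For $k\le t\le t_1$, this follows from Claim 7 and $0\le\gamma_t\le1$. From time $t_1$ on, Claim 8 shows that $\|Z_t\|\asymp t^{3/2}\|(x_t,v_t)\|$ and $\|Z_{t+1}\|\le\rho\,(1+O(\theta^{-1}t^{-2}))\|Z_t\|$. The errors sum to $O(1)$, which proves (20) for $t_1\le k\le t$. The remaining case follows by composition.

Now let $(x_t,v_t,y_t)$ be the *difference* of two runs of NAG, and let $f$ be the objective of the first run. Let $g$ be the difference of the gradients of $f$ at the two query points at time $t$. Set $A_t=I-gg^\top/\langle g,y_t\rangle$, or $A_t=I$ if $g=0$. By co-coercivity $0\preceq I-A_t\preceq hI$, so $A_t$ is admissible. Moreover,
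$$x_{t+1}=A_ty_t-e_t,$$
where $e_t=0$ for initialization stability and $|e_t|\le2/n$ for uniform stability. Let $N_t=\|(x_t,v_t)\|$. By (20), superposition and (3), the two cases give respectively
$$N_t\lesssim\epsilon\Lambda_t\qquad\text{and}\qquad N_t\lesssim\frac1{n\theta}\sum_{k=1}^t\frac{\Lambda_t}{\Lambda_k}\lesssim\frac{\Lambda_t}{n\theta}\min\Big\{t,\frac1\theta\Big\}.\tag{21}$$

For uniform stability with $hT^2<1$, this gives $|v_t|\le\theta N_t\lesssim t/n$ for $t\le T$. Hence $|x_T|\lesssim T^2/n\asymp\Psi(hT^2\Lambda_T/n)/h$.

In the remaining cases, (21) gives $N_t\lesssim\alpha\Lambda_t/h$, with $\alpha=h\epsilon$ or $\alpha=1/n$ respectively. Let $\tau=\tau_\alpha$. The gradients used by the two runs differ by at most $2$, so $|v_{t+1}|\le|v_t|+2$. By Lemma 1,
$$|x_T|\le N_\tau(1+\theta(T-\tau))+2(T-\tau)^2\lesssim\frac{\alpha\Lambda_\tau}h(1+\theta(T-\tau))^2\asymp\frac{\Psi(\alpha\Lambda_T)}h.$$
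Since the losses are $1$-Lipschitz, this proves the upper bounds in Theorems 2 and 5. ∎

## C Dimensions One and Two

Let $K_d(T)$ be the supremum of $\delta_T^{\rm init}(f,x_0,\epsilon)/\epsilon$ over $f\in\mathcal F_d$, $x_0\in\mathbb R^d$ and $\epsilon>0$.

**Proposition 9.** *Let $0<\eta\le1/\beta$. For $d\ge2$ we have $K_d(T)\asymp\Lambda_T$. In contrast, $\limsup_{T\to\infty}K_1(T)^{1/T}<\rho$.*

*Proof.* The upper bound for $d\ge2$ is (21). For the lower bound we may assume $d=2$ and $T\ge2t_0$. Take the spiral with $\tau=T$, $x_0=1$ and no pushes.

We place a new clock on the real axis of the same plane. Choose $c_0>\dots>c_T$ so close to $\frac14$ that, for the clock driven by $-c_t$, the numbers $q_t=p_t+c_t/h$ strictly increase. Let $F_0=0$ and $\dot F_t=-\frac12(c_t+c_{t+1})\dot q_t$. With $u_t=y_t-g_t/h$, define for $t\le T$
$$U_t^\pm=q_t\pm\varepsilon u_t,\qquad\Gamma_t^\pm=-c_t\pm\varepsilon g_t,\qquad F_t^\pm=F_t\mp\varepsilon c_t\operatorname{Re}u_t.$$

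Consider the gaps $F'-F-\langle\Gamma,U'-U\rangle$ between two of these triples. For opposite signs at the same time, the gap is $2\varepsilon^2\langle g_t,u_t\rangle\ge0$. For different times, the gap is strictly positive at $\varepsilon=0$, and hence for small $\varepsilon$. As in Step 4 of Appendix A.3, for small $\varepsilon>0$ we obtain $f\in\mathcal F_2$ with $\nabla f(p_t\pm\varepsilon y_t)=\Gamma_t^\pm$. The runs started at $\pm\varepsilon$ end at distance $2\varepsilon|x_T|\asymp\varepsilon\Lambda_T$.

For $d=1$, the admissible maps are the scalars in $[1-h,1]$. Suppose a product of three maps $M_A$ had norm $\rho^3$. Then both terms on the right of (12) would vanish at three consecutive nonzero states $(x,v)\in\mathbb R^2$.

Vanishing of the first term means $g=\theta^2x-\theta v$. So each of these steps acts on its state as the matrix
$$R=\begin{pmatrix}1-\theta^2&1+\theta\\-\theta^2&1+\theta\end{pmatrix}.$$
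Its trace is positive and its discriminant is $(1+\theta)\theta^2(\theta-3)<0$. Hence neither $R$ nor $R^2$ has a real eigenvector, and the three states span three distinct lines. Vanishing of the second term, however, means that $\theta^2x-\theta v$ equals $0$ or $h(x+v)$. This allows only two lines, a contradiction.

By compactness, the norms of all such triple products are bounded by a number smaller than $\rho^3$. Since $\gamma_t\to1$, the same holds uniformly for three consecutive steps of the difference recursion at all large $t$. This proves the second assertion. ∎
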